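\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\DB}{D^{\mathrm{Bayes}}}
\newcommand{\DP}{D^{\mathrm{plug}}}
\newcommand{\tom}{\tilde{\omega}}

\title{Minimax Accuracy of Bayesian Estimation\\
for Latent Variables with an Unbounded Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Cluster analysis with a mixture model is the estimation of its latent labels.
For a regular model with a known number of components, Yamazaki showed that
the Bayes and maximum-likelihood methods are equally accurate for one label,
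and that the Bayes method gains a constant factor when many labels are
estimated jointly. We drop all assumptions on the number, the weights and the
separation of the components, and determine the minimax Kullback-Leibler error
per label for the partition of $m$ data points. For a pair of points, the best
Bayes and plug-in estimators have exactly the same error. As $m$ grows, the
error of the best plug-in estimator diverges as $\ln\ln m+O(1)$. For a class of
component densities with bounded ratios, the Bayes error for the whole sample
vanishes if and only if the class is totally bounded. When its metric entropy
grows as a power, this error is asymptotic to $\sup_t\{F(t)-\ln m\}/t$, where
$F(t)$ is the minimax free energy of $t$ observations from a single component.
For a $d$-dimensional exponential family with Jeffreys volume $V$, the error is
asymptotic to $\kappa_d(V/m)^{2/(d+3)}$ with a universal constant $\kappa_d$,
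however many unlabeled data are added.
\end{abstract}

\section{Introduction}
Mixture models are a standard tool for cluster analysis. Their density is
\begin{align*}
p(x|w)=\sum_{k=1}^K a_kf_k(x).
\end{align*}
A data point arises by drawing a label $y$ with probability $a_y$ and then a
position $x$ from the component $f_y$. Only the position is recorded, and the
purpose of the analysis is to infer the labels.

\citet{Yamazaki14} proposed to measure the accuracy of this inference by the
Kullback-Leibler divergence from the true conditional distribution of the labels
to the estimated one. He found that, in a regular model with known $K$, the
Bayes method is more accurate than the maximum-likelihood method for the joint
distribution of all labels. \citet{Yamazaki15} then proved that the two methods
have the same asymptotic error for a single label, and attributed the benefit of
the Bayes method to joint estimation. Models with finitely many redundant
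components were treated by \citet{Yamazaki16}.

These results fix the true distribution and a bound on $K$. In applications
such as record linkage, however, the number of clusters is unknown and may be
comparable with the number of data. Existing theory for unknown or growing $K$
concerns other targets, such as the mixing distribution \citep{OhnLin} or the
number of clusters \citep{MillerHarrison}. To our knowledge, the attainable
accuracy for the distribution of the labels has not been determined. It is not
even clear that the error can vanish, because the positions cannot distinguish
one component from many similar ones.

We study the worst-case error over \emph{all} finite mixtures whose components
belong to a given class. The target is the partition of $m$ of the $n$ data
points into clusters. We obtain three results.

First, the distinction between one target and many becomes a distinction between
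failure and success. For a pair of points, the best Bayes and plug-in estimators
have the same constant error. For many points, the best plug-in error diverges
as $\ln\ln m$, while the Bayes error can tend to zero.

Second, for component classes with bounded density ratios, we characterize when
the Bayes error tends to zero. For the usual nonparametric classes we find its
leading term, constant included. It is a Legendre-type transform, evaluated at
$\ln m$, of the free energy of a single component. Thus the accuracy of
clustering is determined by the accuracy of ordinary density estimation.

Third, for components from a $d$-dimensional exponential family, the Bayes error
has order $m^{-2/(d+3)}$. Its leading coefficient depends on the family only
through $d$ and the Jeffreys volume. This is an analogue, for mixtures of
unlimited size, of the minimax formula of \citet{ClarkeBarron}.

Section~\ref{sec:form} defines the model and the error functions, and
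Section~\ref{sec:known} reviews the closest results. Section~\ref{sec:main}
states and proves the main theorems. Section~\ref{sec:dis} interprets the rates
and considers the choice of the prior.

\section{Estimation of Latent Variables with an Unbounded Range}
\label{sec:form}
This section fixes the notation and the assumptions.

\subsection{The Mixture Model}
Let $\cF$ be a nonempty class of probability densities with respect to a
$\sigma$-finite measure $dx$. The model is
\begin{align*}
p(x,y|w)=a_yf_y(x),\qquad y\in\{1,\dots,K\}.
\end{align*}
The parameter $w$ consists of a positive integer $K$, positive weights $a_k$
with sum one, and components $f_k\in\cF$, which need not be distinct. The set of
all such parameters, with no bound on $K$, is $W$. The pairs $(x_i,y_i)$ are
drawn independently from $q(x,y)=p(x,y|w^*)$ for some $w^*\in W$. We write
$X^n=(x_1,\dots,x_n)$ and $Y^m=(y_1,\dots,y_m)$.

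We always assume one of the following conditions.
\begin{description}
\item[(A1)] The densities are positive, and there is a constant $\Lambda$ such
that $f\le\Lambda g$ for all $f,g\in\cF$.
\item[(A2)] The class consists of $f(x|b)=\exp\{b^\top T(x)-A(b)\}$ for
$b\in B\subset R^d$, where $d\ge1$. The set $B$ is compact and convex, has
nonempty interior, and lies in the interior of the natural parameter space.
The Fisher information matrix $\nabla^2A(b)$ is positive definite.
\end{description}
Condition (A1) is customary in nonparametric density estimation. Condition (A2)
covers Gaussian components with known or unknown covariance, Poisson components,
and products of Bernoulli distributions. The letters $c$ and $C$ denote positive
constants that may change from line to line. Unless stated otherwise, they
depend only on $\cF$.

\subsection{The Estimators and their Error Functions}
The names of the labels are arbitrary. The target is therefore the partition
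$\Pi^m$ of $\{1,\dots,m\}$ in which $i$ and $j$ share a block when $y_i=y_j$.
Here $2\le m\le n$. In the terminology of \citet{Yamazaki15}, the case $m=n$ is
Type~I and the case $m<n$ is Type~II$'$. For $m=2$, the target is the single
binary variable that tells whether two points belong together.

An estimator is any conditional probability $p(\Pi^m|X^n)$. Its error per label
is
\begin{align*}
D(m,n;p,w^*)=\frac1m E\bigg[\ln\frac{q(\Pi^m|X^n)}{p(\Pi^m|X^n)}\bigg].
\end{align*}
A \emph{plug-in estimator} has the form
\begin{align*}
p(\Pi^m|X^n)=\sum_{Y^m\text{ inducing }\Pi^m}\ \prod_{i=1}^m r_i(y_i|X^n),
\end{align*}
where each $r_i(\cdot|X^n)$ is a distribution on the positive integers. The
maximum-likelihood method is the case $r_i=p(y_i|x_i,\hat w)$. The definition
also admits penalized estimators, any rule for selecting $K$, and mean-field
variational approximations. The \emph{Bayes estimator} with prior $\varphi$ is
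\begin{align*}
p_\varphi(\Pi^m|X^n)=
\frac{\int p(\Pi^m,X^n|w)\varphi(dw)}{\int p(X^n|w)\varphi(dw)}.
\end{align*}
We compare the two methods through their minimax errors,
\begin{align*}
\DP(m,n)&=\inf_{p\text{ plug-in}}\ \sup_{w^*\in W}D(m,n;p,w^*),\\
\DB(m,n)&=\inf_{\varphi}\ \sup_{w^*\in W}D(m,n;p_\varphi,w^*).
\end{align*}

\section{Previous Results on the Error Functions}
\label{sec:known}
The results in this section serve for comparison and are not used in the proofs.
Let $I_X$ and $I_{XY}$ be the Fisher information matrices of $p(x|w)$ and
$p(x,y|w)$ at $w^*$, and let $I_{Y|X}=I_{XY}-I_X$.

\begin{theorem}[\citealp{Yamazaki14,Yamazaki15}]
\label{th:prev}
Suppose that $K$ is known, the model is regular, and label switching is
excluded. For the maximum-likelihood method, and for the Bayes method with one
target label, the error per label is
\begin{align*}
\frac{1}{2n}\mathrm{Tr}[I_{Y|X}I_X^{-1}]+o\bigg(\frac1n\bigg).
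\end{align*}
For the Bayes method with $\alpha n$ target labels, $0<\alpha\le1$, it is
\begin{align*}
\frac{1}{2\alpha n}\ln\det[(I_X+\alpha I_{Y|X})I_X^{-1}]+o\bigg(\frac1n\bigg).
\end{align*}
\end{theorem}
With a fixed number of redundant components, the Type~I error of the Bayes
method has order $\ln n/n$ \citep{Yamazaki16}.

An unbounded range of labels has been studied in data compression. If $\cF$
contains only one density, the positions are irrelevant, and our problem reduces
to the coding of patterns \citep{OSZ,Shamir}. The minimax redundancy per symbol
in that problem is $m^{-2/3}$ up to logarithmic factors \citep{ADO,ADJOS}. This
is the closest earlier work. We borrow from it the use of Poisson sample sizes
and the grouping of labels by their expected counts. In our problem, each label
also carries an unknown density, and the estimate is conditional on $X^n$.

\section{Main Results}
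\label{sec:main}
We first state the results and then prove them in order.

\subsection{Minimax Errors of the Plug-in and Bayes Methods}
Mutual information and entropy are denoted by $I$ and $H$. Throughout
Section~\ref{sec:main}, priors have finite support.

\begin{lemma}
\label{lem:minimax}
No estimator has a worst-case error smaller than $\DB(m,n)$, and
\begin{align*}
\DB(m,n)=\frac1m\sup_\varphi I(w;\Pi^m|X^n).
\end{align*}
\end{lemma}
In particular, allowing general priors would not change $\DB$.

\begin{theorem}
\label{th:plug}
For every $n\ge2$,
\begin{align*}
\DP(2,n)=\DB(2,n)=\frac12\ln2.
\end{align*}
As $m\to\infty$, uniformly in $n\ge m$,
\begin{align*}
\DP(m,n)=\ln\ln m+O(1).
\end{align*}
\end{theorem}

To describe the Bayes error under (A1), consider the simpler problem in which
all data come from one unknown $f\in\cF$. Its minimax free energy, or
redundancy, is
\begin{align*}
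F(t)=\inf_\varphi\sup_{f\in\cF}
E_f\bigg[-\ln\int\prod_{i=1}^t\frac{g(x_i)}{f(x_i)}\,\varphi(dg)\bigg],
\end{align*}
where $\varphi$ is now a prior on $\cF$. Let
$h(f,g)^2=\int(\sqrt f-\sqrt g)^2dx$. Let $\cH(\epsilon)$ be the logarithm of the
least number of $h$-balls of radius $\epsilon$, centered in $\cF$, that cover
$\cF$.

\begin{theorem}
\label{th:np}
Assume (A1).
\begin{enumerate}
\item[(i)] $\DB(n,n)\to0$ if and only if $\cH(\epsilon)<\infty$ for every
$\epsilon>0$.
\item[(ii)] Suppose that $\cH(\epsilon)\asymp\epsilon^{-\gamma}$ as
$\epsilon\to0$, for some $\gamma>0$. Then, as $m\to\infty$, uniformly in
$m\le n\le m^{3/2}$,
\begin{align*}
\DB(m,n)=(1+o(1))\sup_{t\ge1}\frac{F(t)-\ln m}{t}\asymp(\ln m)^{-2/\gamma}.
\end{align*}
\end{enumerate}
\end{theorem}
For example, let $\cF$ be a sufficiently large H\"older ball of order $\beta$ on
$[0,1]^M$, restricted to densities with values in $[1/2,2]$. Then
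$\gamma=M/\beta$, and the error has order $(\ln m)^{-2\beta/M}$. This class is
convex, so every mixture is indistinguishable from a single component on the
basis of the positions. The error vanishes nevertheless.

The coefficient in the parametric case involves the following notion, which is
also the main tool in the proofs.

\begin{definition}[Shuffled sample]
A configuration $\omega$ in a family $\cP$ of distributions is a finite multiset
$\{P_1,\dots,P_k\}$ of members of $\cP$, and $|\omega|=k$. Its shuffled sample
$\tom$ consists of one independent draw from each $P_j$, listed in uniformly
random order. Let $c_k(\cP)$ be the supremum of $I(\omega;\tom)$ over finitely
supported distributions of $\omega$ with $|\omega|=k$. For $\mu>0$, let
\begin{align*}
\Psi(\cP,\mu)=\ln\sum_{k=0}^\infty\exp\{c_k(\cP)-\mu k\}.
\end{align*}
\end{definition}
Let $\cG_L$ be the family of Gaussian distributions on $R^{d+1}$ with identity
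covariance and mean in $[0,L]^{d+1}$. Define
\begin{align*}
\psi(\mu)=\inf_{L=1,2,4,\dots}\frac{\Psi(\cG_L,\mu)}{L^{d+1}},\qquad
J_d=\int_0^\infty\psi(\mu)\mu^{(d-1)/2}d\mu.
\end{align*}
The number $J_d$ depends on nothing but $d$.

\begin{theorem}
\label{th:par}
Assume (A2), and let $V=\int_B\sqrt{\det\nabla^2A(b)}\,db$. As $m\to\infty$,
uniformly in $n\ge m$,
\begin{align*}
\DB(m,n)=(1+o(1))\,\frac{d+3}{d+1}
\bigg(\frac{(d+1)J_dV}{2m}\bigg)^{2/(d+3)}.
\end{align*}
Moreover, $\Gamma(\frac{d+1}{2})(2\pi e)^{-(d+1)/2}\le J_d<\infty$.
\end{theorem}
For univariate Gaussian components with known variance, the error thus has order
$m^{-1/2}$. The leading term does not contain $n$: it is the number of targets,
and not the number of data, that controls the accuracy.
Table~\ref{tab:errors} collects the results.

\begin{table}[t]
\centering
\caption{Leading terms of the minimax error per label. Here
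$\kappa_d=\frac{d+3}{d+1}\{(d+1)J_d/2\}^{2/(d+3)}$.}
\label{tab:errors}
\begin{tabular}{|c|c|c|c|}
\hline
& $m=2$ & Large $m$, nonparametric & Large $m$, parametric\\
\hline
Plug-in & $(\ln2)/2$ & $\ln\ln m$ & $\ln\ln m$\\
\hline
Bayes & $(\ln2)/2$ & $\sup_t\{F(t)-\ln m\}/t$ & $\kappa_d(V/m)^{2/(d+3)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of Lemma \ref{lem:minimax}}
The lemma is a conditional form of the redundancy-capacity theorem
\citep{Haussler,Komaki}. We give a proof that needs no compactness of $W$.

Let $P_w(U,X)$ be a family of joint densities, and let $P_\varphi$ be its mixture
under $\varphi$. Assume that $C_0=\sup_w\int P_w^2/P_{w_0}$ is finite for some
$w_0$. Write $r(w,p)=E_w\ln\{P_w(U|X)/p(U|X)\}\ge0$. The information
$I(\varphi)=I(w;U|X)$ is the minimum of $\int r(w,p)\varphi(dw)$ over $p$, and the
minimum is attained at $p_\varphi$. Hence every $p$ has
$\sup_wr(w,p)\ge S$, where $S=\sup_\varphi I(\varphi)\le\ln C_0$.

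Fix $\delta,\epsilon\in(0,1)$. Let $S_\delta\le S$ be the supremum of $I$ over
priors with mass at least $\delta$ at $w_0$. Choose such a prior $\varphi$ with
$I(\varphi)\ge S_\delta-\epsilon^2$. For any $w$, form $\varphi'$ from
$(1-\epsilon)\varphi$ by adding mass $\epsilon\delta$ at $w_0$ and mass
$\epsilon(1-\delta)$ at $w$. Then
\begin{align*}
S_\delta\ge I(\varphi')\ge(1-\epsilon)(S_\delta-\epsilon^2)
+\epsilon(1-\delta)r(w,p_{\varphi'}),
\end{align*}
so $r(w,p_{\varphi'})\le(S+\epsilon)/(1-\delta)$. We also have
$P_{\varphi'}(U,X)\le P_\varphi(U,X)+\epsilon P_w(U,X)$ and
$P_{\varphi'}(X)\ge(1-\epsilon)P_\varphi(X)$. Therefore
\begin{align*}
r(w,p_\varphi)-r(w,p_{\varphi'})
\le E_w\ln\frac{1+\epsilon P_w/P_\varphi}{1-\epsilon}
\le\frac{\epsilon C_0}{\delta}-\ln(1-\epsilon).
\end{align*}
Letting $\epsilon\to0$ and then $\delta\to0$ gives
$\inf_\varphi\sup_wr(w,p_\varphi)=S$.

It remains to find $w_0$ when $(U,X)=(\Pi^m,X^n)$. Under (A1) or (A2), there is a
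finite $\cF_0\subset\cF$ such that each $f\in\cF$ has some $g\in\cF_0$ with
$\int f^2/g\le C$. Let $w_0$ consist of $n$ copies of each member of $\cF_0$, with
equal weights. Given $w$ and $Y^n$, replace each $f_{y_i}$ by the corresponding
$g$. Under $w_0$, the same partition with these densities has probability at
least $(n|\cF_0|)^{-n}$. Convexity gives $C_0\le(Cn|\cF_0|)^n$, and the lemma
follows.

We record two further facts. Under (A1), the same argument with $U=X^t$ and no
conditioning variable gives
\begin{align}
F(t)=\sup_\varphi I(f;X^t).\label{eq:Fcap}
\end{align}
For every prior on $W$,
\begin{align}
I(w;\Pi^m,X^m)-I(w;X^n)\le I(w;\Pi^m|X^n)\le I(w;\Pi^m,X^m).\label{eq:sand}
\end{align}
The first inequality follows from the chain rule. The second holds because
$H(\Pi^m|X^n)\le H(\Pi^m|X^m)$ and $H(\Pi^m|X^n,w)=H(\Pi^m|X^m,w)$. We write
\begin{align*}
S(m)=\sup_\varphi I(w;\Pi^m,X^m),
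\end{align*}
so that $m\DB(m,n)\le S(m)$ for all $n\ge m$.

\subsection{Information in a Shuffled Sample}
We begin with three elementary relations. Comparison with the uniform mixture of
a finite set $\cQ$ of distributions gives, for any family $\{P_\theta\}$ and any
prior,
\begin{align}
I(\theta;Z)\le\ln|\cQ|+\sup_\theta\min_{Q\in\cQ}\KL(P_\theta\|Q).\label{eq:net}
\end{align}
Next, $|\omega|$ can be read from $\tom$, so
$I(\omega;\tom)=H(|\omega|)+I(\omega;\tom\mid|\omega|)$. Maximizing over the
distribution of $|\omega|$ yields
\begin{align}
\Psi(\cP,\mu)=\sup\{I(\omega;\tom)-\mu E|\omega|\},\label{eq:gibbs}
\end{align}
where $\omega$ ranges over finitely supported random configurations. Finally,
split $\cP$ into subfamilies, and let $\omega_i$ be the corresponding parts of
$\omega$. Their samples are independent given $\omega$, and $\tom$ is obtained by
merging them. Hence
\begin{align}
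I(\omega;\tom)\le I(\omega;(\tom_i)_i)\le\sum_iI(\omega_i;\tom_i).\label{eq:sub}
\end{align}
In particular, $\Psi(\cdot,\mu)$ is subadditive.

The next lemma compares a shuffled sample with an i.i.d.\ sample. This approach
is that of \citet{TangPolyanskiy} and \citet{HanNilesWeed}, who prove sharper
bounds under further conditions. An elementary version suffices here. For
$\omega=\{P_1,\dots,P_k\}$, let $P_\omega$ be the density of $\tom$, and put
\begin{align*}
\bar P=\frac1k\sum_{j=1}^kP_j,\qquad
\chi(\omega)=\frac1k\sum_{j=1}^k\int\frac{P_j^2}{\bar P}.
\end{align*}

\begin{lemma}
\label{lem:shuffle}
We have $P_\omega\le e^k\bar P^{\otimes k}$. For every finite set $\cQ$ of
distributions,
\begin{align*}
c_k(\cP)\le\ln|\cQ|+\sup_{|\omega|=k}
\Big[k\min_{Q\in\cQ}\KL(\bar P\|Q)+\min\{k,\chi(\omega)(1+\ln k)\}\Big].
\end{align*}
\end{lemma}
\noindent\emph{Proof.}
The density $P_\omega$ is an average over the $k!$ permutations. Extending the sum
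to all maps of $\{1,\dots,k\}$ into itself gives
$P_\omega\le(k^k/k!)\bar P^{\otimes k}\le e^k\bar P^{\otimes k}$. Each coordinate
of $\tom$ has the distribution $\bar P$, so
\begin{align*}
\KL(P_\omega\|Q^{\otimes k})=k\KL(\bar P\|Q)+\KL(P_\omega\|\bar P^{\otimes k}).
\end{align*}
The last term is at most $k$. To obtain the other bound, expand it by the chain
rule. Conditioning also on the indices already used can only increase each term.
When $r$ indices remain, the next draw then has the density $\bar P_r$, the
average of a random $r$-subset of the $P_j$. The variance bound for sampling
without replacement gives
\begin{align*}
E\,\KL(\bar P_r\|\bar P)\le\int\frac{E(\bar P_r-\bar P)^2}{\bar P}
\le\frac{\chi(\omega)}{r}.
\end{align*}
Sum over $r\le k$ and apply Eq.~\ref{eq:net}. \hfill$\Box$

\begin{lemma}
\label{lem:local}
Let $\xi$ be an $R^\nu$-valued statistic with $E_0\xi=0$ and
$E_0e^{5|\xi|}\le C_0$ under a distribution $P_0$. Suppose that every member of
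$\cP$ has the density $e^{\eta^\top\xi}/E_0e^{\eta^\top\xi}$ with respect to $P_0$,
for some $|\eta|\le1$. Then
\begin{align*}
c_k(\cP)\le Ck^{1/3},\qquad \Psi(\cP,\mu)\le C\mu^{-1/2}e^{-\mu/2},
\end{align*}
where $C$ depends only on $C_0$ and $\nu$.
\end{lemma}
\noindent\emph{Proof.}
Since $1\le E_0e^{\eta^\top\xi}\le C_0$, every mixture of these densities lies
between $e^{-|\xi|}/C_0$ and $e^{|\xi|}$. Hence $\chi(\omega)\le C_0^2$. Use the
Hilbert norm $\|g\|^2=E_0[g^2e^{|\xi|}]$. Any two mixtures satisfy
$\|g\|\le\sqrt{C_0}$ and $\KL(g\|g')\le C_0\|g-g'\|^2$.

The Taylor remainder of $e^{\eta^\top\xi}$ after degree
$l=\lceil\log_2k\rceil$ is at most $2^{-l}e^{2|\xi|}$. Every mixture is therefore
within $\sqrt{C_0}/k$ of a fixed space of polynomials of dimension at most
$(l+1)^\nu$. By a volume argument, there is a set $\cQ$ of at most
$(3k)^{(l+1)^\nu}$ mixtures that approximates every mixture within
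$4\sqrt{C_0}/k$. Lemma~\ref{lem:shuffle} now gives
$c_k\le C(\ln2k)^{\nu+1}$ for $k\ge1$, which implies the first claim.

For $\mu\le1$, use $Ck^{1/3}-\mu k/2\le C'\mu^{-1/2}$ and sum the remaining
geometric series. For $\mu\ge1$, the terms with $k\ge1$ sum to at most
$Ce^{-\mu}$. These bounds give the second claim. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:plug}}
Fix $f\in\cF$. Let $w_K$ have $K$ components, all equal to $f$ and all of weight
$1/K$. Under $w_K$, the positions are independent of the labels, and their
distribution does not depend on $K$.

For $m=2$, the plug-in estimator with $r_i$ uniform on $\{1,2\}$ gives each
partition probability $1/2$. Its error is at most $(\ln2)/2$. For the uniform
prior on $\{w_1,w_K\}$, the information $I(w;\Pi^2|X^n)$ tends to $\ln2$ as
$K\to\infty$. Lemma~\ref{lem:minimax} gives the first claim.

The order $\ln\ln m$ in the second claim has the same origin as the redundancy of
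a code for a source with ordered probabilities \citep{Rissanen,Ryabko}.

\paragraph{Upper bound.}
Let every $r_i$ be proportional to the vector with entries $1,1/2,\dots,1/m$,
followed by $2m$ entries equal to $1/m$. The sum of the entries is
$Z\le3+\ln m$. Order the true weights so that $a_k\le1/k$. The marginal
probability of a partition with block sizes $n_1,n_2,\dots$ is
$q(\Pi^m)=\sum\prod_ja_{k_j}^{n_j}$, where the sum is over distinct labels $k_j$.

Fix the set of blocks that receive labels above $m$, and let $l$ be its size.
Summing over their labels gives at most $m^l\prod m^{-n_j}$, with the product
over these blocks. There are at least $m^l$ ways to give them distinct labels
among the last $2m$ entries. Hence $q(\Pi^m)\le Z^mp(\Pi^m)$. Also,
$I(\Pi^m;X^n)\le m\sup_{f,g\in\cF}\KL(f\|g)\le Cm$ under $w^*$. The error is thus at
most $\ln Z+C$.

\paragraph{Lower bound.}
Fix $X^n$, and with it the distributions $r_i$. Let
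$\bar r_1\ge\bar r_2\ge\cdots$ be the probabilities of $m^{-1}\sum_ir_i$ in
decreasing order. Put $g_K=(\bar r_1\cdots\bar r_K)^{1/K}$, so that $Kg_K\le1$.

Let $\epsilon=m^{-1/8}$ and $K\le m^{1/8}$. Let $\mathcal E_K$ be the set of
partitions with exactly $K$ blocks, each of size at least $1+(1-\epsilon)m/K$.
For large $m$, Chebyshev's inequality gives $q(\mathcal E_K)\ge1-4m^{-1/2}$ under
$w_K$. If the labels are i.i.d.\ from $\bar r$, a partition in $\mathcal E_K$ has
probability
\begin{align*}
\sum_{k_1,\dots,k_K\text{ distinct}}\ \prod_j\bar r_{k_j}\prod_j\bar r_{k_j}^{\,n_j-1}
\le g_K^{(1-\epsilon)m}.
\end{align*}
The set $\mathcal E_K$ has at most $K^m$ members and is invariant under
permutations of the data. The first claim of Lemma~\ref{lem:shuffle} therefore
gives
\begin{align*}
p(\mathcal E_K|X^n)\le(eKg_K^{1-\epsilon})^m\le\{C(Kg_K)^{1-\epsilon}\}^m.
\end{align*}
Since $\KL(q\|p)\ge-q(\mathcal E_K)\ln p(\mathcal E_K|X^n)-\ln2$, the error at
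$X^n$ under $w_K$ is at least $(1-2\epsilon)\ln\{1/(Kg_K)\}-C$.

Average over $K\le m^{1/8}$ with weights $1/(KZ')$, where $Z'\ge(\ln m)/8$ is the
normalizing constant. Jensen's inequality and Carleman's inequality
$\sum_Kg_K\le e$ give
\begin{align*}
\sum_K\frac{1}{KZ'}\ln\frac{1}{Kg_K}\ge-\ln\frac{\sum_Kg_K}{Z'}\ge\ln Z'-1.
\end{align*}
Taking the expectation over $X^n$ shows that the error is at least
$\ln\ln m-C$ under some $w_K$.

\subsection{Proof of Theorem \ref{th:np}}
Let $\cF^t=\{f^{\otimes t}:f\in\cF\}$ and
$\rho(R)=\sup_{t\ge1}\{F(t)-R\}/t$. The function $\rho$ is nonnegative and convex.

\paragraph{Step 1: Preliminary bounds.}
For $f$ and $g$ in the convex hull of $\cF$, condition (A1) gives
\begin{align}
h^2\le\KL(f\|g)\le\int\frac{f^2}{g}-1\le4\Lambda h^2,\qquad
\int f\ln^2\frac fg\le4\Lambda h^2,\label{eq:equiv}
\end{align}
where $h=h(f,g)$. As in \citet{HausslerOpper} and \citet{YangBarron},
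\begin{align}
\min\{\cH(\epsilon),t\epsilon^2/2\}-\ln2\le F(t)
\le\cH(\epsilon)+4\Lambda t\epsilon^2.\label{eq:F}
\end{align}
The upper bound is Eq.~\ref{eq:net}. For the lower bound, take the uniform prior
on an $\epsilon$-separated set of size $M$. In the formula for the information,
replace the posterior by the distribution proportional to the square root of the
likelihood. Jensen's inequality then gives
$I(f;X^t)\ge-\ln(1/M+e^{-t\epsilon^2/2})$, and any $M\le e^{\cH(\epsilon)}$ is
possible.

In case (ii), put $\theta=\gamma/(\gamma+2)$. Eq.~\ref{eq:F} gives
$F(t)\asymp t^\theta$. Consequently $\rho(R)\asymp R^{1-1/\theta}=R^{-2/\gamma}$,
and the supremum is attained at some $t\asymp R^{1/\theta}$.

\paragraph{Step 2: Lower bound.}
Let $2\le t\le m$ and $K=\lfloor m/t\rfloor$. Take $K$ equal weights, and draw the
components independently from a prior $\varphi$ on $\cF$. Given $\Pi^m$, the
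vector $Y^m$ has at most $K!$ values, so
\begin{align*}
I(w;\Pi^m,X^m)\ge I(w;Y^m,X^m)-K\ln m=K\{E[I_\varphi(n_1)]-\ln m\}.
\end{align*}
Here $I_\varphi(j)=I(f;X^j)$, and $n_1$ is binomial with mean $m/K\in[t,2t)$. The
function $I_\varphi$ is nondecreasing and concave with $I_\varphi(0)=0$. Thus
\begin{align*}
E[I_\varphi(n_1)]\ge I_\varphi(t)E\min\{1,n_1/t\}\ge(1-\sqrt{2/t})I_\varphi(t).
\end{align*}
If $\bar f$ is the prior mean of $f$, then
\begin{align*}
I(w;X^n)\le nE\int\frac{\{p(x|w)-\bar f(x)\}^2}{\bar f(x)}dx\le\frac{\Lambda n}{K}.
\end{align*}
Eqs.~\ref{eq:Fcap} and \ref{eq:sand} now yield
\begin{align*}
m\DB(m,n)\ge K\{(1-\sqrt{2/t})F(t)-\ln m\}-\frac{\Lambda n}{K}.
\end{align*}
In case (ii), choose the $t$ that attains $\rho(\ln m)$. Then $F(t)/t$ has the
order of $\rho(\ln m)$, and we obtain $\DB(m,n)\ge(1-o(1))\rho(\ln m)$. If instead
$\cH(\epsilon)=\infty$ for some $\epsilon$, choose $t=\lceil\ln^2m\rceil$.
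Eq.~\ref{eq:F} gives $\liminf\DB(n,n)\ge\epsilon^2/2$, which is one half of (i).

\paragraph{Step 3: Reduction to blocks of equal size.}
Let $\omega_t$ be the multiset of the component densities of the blocks of size
$t$, regarded as a configuration in $\cF^t$, and let $k_t=|\omega_t|$. By
exchangeability, $(\Pi^m,X^m)$ can be generated from $(\tom_t)_t$ by numbering the
points at random. The sequence $(k_t)_t$ is a partition of the integer $m$, and
so has at most $e^{3\sqrt m}$ values. Conditioning on it and using
Eq.~\ref{eq:sub}, we get
\begin{align}
S(m)\le3\sqrt m+\max\Big\{\sum_tc_{k_t}(\cF^t):\sum_ttk_t=m\Big\}.\label{eq:sizes}
\end{align}
Rounding each density to an $\epsilon$-net and using Eq.~\ref{eq:net} gives
$c_k(\cF^t)\le e^{\cH(\epsilon)}\ln(k+1)+4\Lambda kt\epsilon^2$. At most
$\sqrt{2m}$ of the $k_t$ are nonzero. Hence
$\limsup S(m)/m\le4\Lambda\epsilon^2$ whenever $\cH(\epsilon)<\infty$. This
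completes the proof of (i).

\paragraph{Step 4: Concentration of the free energy.}
Fix $0<\eta<1/4$. For $t\ge1$, put $t'=\lceil(1+\eta)t\rceil\le2t$ and
$\bar F=F(t')+1$. Choose a prior on $\cF$ whose mixtures $Q_j$ of $j$
observations satisfy $\KL(f^{\otimes t'}\|Q_{t'})\le\bar F$ for all $f$. We claim
that $Q=Q_t$ satisfies
\begin{align}
E_f\bigg[\bigg(\ln\frac{f^{\otimes t}}{Q}-\bar F\bigg)^+\bigg]
\le\sqrt{8\Lambda\bar F/\eta}\qquad\text{for all }f\in\cF.\label{eq:conc}
\end{align}
Let $Z_j=\ln(f^{\otimes j}/Q_j)$. Under $f$, this is a submartingale whose expected
increments up to time $t'$ sum to at most $\bar F$. Some $j\in[t,t']$ therefore
has $E[Z_j-Z_{j-1}]\le\bar F/(\eta t)$. The variable $Z_j$ is symmetric in the
observations. The Efron-Stein inequality and Eq.~\ref{eq:equiv} give
\begin{align*}
\mathrm{Var}\,Z_j\le jE(Z_j-Z_{j-1})^2\le4\Lambda jE[Z_j-Z_{j-1}]
\le8\Lambda\bar F/\eta.
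\end{align*}
Since $EZ_j\le\bar F$, we have
$E(Z_t-\bar F)^+\le E(Z_j-\bar F)^+\le(\mathrm{Var}\,Z_j)^{1/2}$, as claimed.

\paragraph{Step 5: Approximation by a subsample of the components.}
The following argument adapts the random codebooks of \citet{HanVerdu}. Let
$\omega=\{P_1,\dots,P_k\}$ be a configuration in $\cF^t$. Draw $N$ of its members
with replacement, and let $\hat P$ be their average. We show that, for every
$M\ge1$,
\begin{align}
E\,\KL(\bar P\|\hat P)&\le Ct\sqrt{\chi(\omega)/N},\label{eq:small}\\
E\,\KL\Big(\bar P\Big\|\frac{\hat P+Q}{2}\Big)
&\le\{F(t')-\ln M\}^++C\sqrt{\bar F/\eta}+\frac{CtM}{N}.\label{eq:medium}
\end{align}
The log-ratio of any two mixtures of members of $\cF^t$ is at most $t\ln\Lambda$.
Hence
$\KL(\bar P\|\hat P)\le\int(\bar P-\hat P)\ln(\bar P/\hat P)
\le t\ln\Lambda\,\|\bar P-\hat P\|_1$.
The Cauchy-Schwarz inequality gives $E\|\bar P-\hat P\|_1\le\sqrt{\chi(\omega)/N}$,
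which proves Eq.~\ref{eq:small}.

For Eq.~\ref{eq:medium}, fix a sample point $z$ and write
\begin{align*}
u_j=\frac{P_j(z)}{\bar P(z)},\qquad \ell_j=\ln\frac{P_j(z)}{Q(z)},\qquad
\Delta=\ln\frac{2\bar P(z)}{\hat P(z)+Q(z)}.
\end{align*}
The $u_j$ have average one. Suppose first that $k^{-1}\sum_{j:u_j>M}u_j\ge1/2$.
Every $j$ in this sum has $\ell_j\ge\ln M+\ln\{\bar P(z)/Q(z)\}$, so
\begin{align*}
\Delta\le\ln2+\ln\frac{\bar P(z)}{Q(z)}
\le\ln2+\bar F-\ln M+\frac2k\sum_ju_j(\ell_j-\bar F)^+.
\end{align*}
In the opposite case, $\hat P(z)/\bar P(z)$ is at least the average of $N$
independent copies of $u_j1\{u_j\le M\}$, with $j$ uniform. This variable has mean
above $1/2$ and second moment at most $M$. By Chebyshev's inequality,
$\Delta\le\ln8$ except with probability $16M/N$, and $\Delta\le t\ln\Lambda$ always.
Integrate over $z$ with respect to $\bar P$. Since $u_j\bar P=P_j$,
Eq.~\ref{eq:conc} bounds the sum over $j$, and Eq.~\ref{eq:medium} follows.

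\paragraph{Step 6: Upper bound in case (ii).}
Group the members of a configuration in $\cF^t$ by the balls of an
$\epsilon$-cover. By convexity, a group contributes at most
$\max\int P_j^2/P_l\le e^{16\Lambda t\epsilon^2}$ to $\chi(\omega)$, where the
maximum is over pairs in the group. With $\epsilon=t^{-1/(\gamma+2)}$, this gives
$\chi(\omega)\le\exp(C_1t^\theta)$ for a constant $C_1$. Set
\begin{align*}
t_0=\Big(\frac{\ln m}{4C_1}\Big)^{1/\theta},\qquad t_1=t_0^2,\qquad
N=\lceil m^{1-\eta}\rceil,\qquad M=m^{1-2\eta}.
\end{align*}
Write $\rho_m=\rho(\ln m)$, so that $\rho_m\asymp t_0^{\theta-1}$.

For $t\le t_1$, round the densities of $\omega$ to a net of radius $t_1^{-2}$, and
let $\bar P'$ be the average after rounding. For any mixture $Q'$ of members of
$\cF^t$,
\begin{align*}
\KL(\bar P\|Q')-\KL(\bar P'\|Q')
\le\KL(\bar P\|\bar P')+t\ln\Lambda\,\|\bar P-\bar P'\|_1\le\frac{Ct}{t_1}.
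\end{align*}
Apply Step~5 to the rounded configuration. The set of all possible $\hat P$ does
not depend on $\omega$, and the logarithm of its size is at most
$N\cH(t_1^{-2})\le m^{1-\eta/2}$ for large $m$. We now bound $c_k(\cF^t)$ for
$k\le m$ in three ranges.

If $t\le t_0$, then $\chi\le m^{1/4}$ before and after rounding.
Lemma~\ref{lem:shuffle} and Eq.~\ref{eq:small} give
\begin{align*}
c_k(\cF^t)\le2m^{1-\eta/2}+Ckt(m^{-1/4}+t_1^{-1}).
\end{align*}
If $t_0<t\le t_1$, use Lemma~\ref{lem:shuffle}, Eq.~\ref{eq:medium} and the
inequality $\{F(t')-\ln M\}^+\le t'\rho(\ln M)$. They give
\begin{align*}
c_k(\cF^t)\le m^{1-\eta/2}+kt'\rho(\ln M)
+Ckt(\eta^{-1/2}t_0^{\theta/2-1}+m^{-\eta}+t_1^{-1}).
\end{align*}
If $t>t_1$, then $c_k(\cF^t)\le kF(t)\le Ckt\,t_1^{\theta-1}$ by
Eq.~\ref{eq:Fcap}.

In each range, the factor multiplying $Ckt$ is $o(\rho_m)$. The terms that do not
contain $k$ occur for at most $t_1$ sizes, and their sum is $o(m\rho_m)$.
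Eq.~\ref{eq:sizes} therefore gives
\begin{align*}
\frac{S(m)}{m}\le(1+\eta)\rho\big((1-2\eta)\ln m\big)+o(\rho_m).
\end{align*}
By convexity,
$\rho((1-2\eta)R)\le\rho(R)+4\eta\rho(R/2)\le(1+C\eta)\rho(R)$ for large $R$.
Letting $\eta\to0$ completes the proof.

\subsection{Proof of Theorem \ref{th:par}}
Put $\nu=d+1$ and $J=J_d$. A component is a point of a $\nu$-dimensional space,
with one coordinate for its weight. Locally, its cluster is a Gaussian
observation of that point. We compute the information in small tiles of this
space and add the contributions.

\paragraph{Step 1: The constant.}
By subadditivity and translation invariance, $L^{-\nu}\Psi(\cG_L,\mu)$ decreases to
$\psi(\mu)$ along the powers of two. This is the usual construction of a pressure
in statistical mechanics. Lemma~\ref{lem:local} applies to $\cG_L$, with a
constant depending on $L$. Hence $\Psi(\cG_L,\cdot)$ is finite and continuous on
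$(0,\infty)$. The case $L=1$ gives $\psi(\mu)\le C\mu^{-1/2}e^{-\mu/2}$, so
$J<\infty$.

Now draw $k$ means independently and uniformly from a grid in $[0,L]^\nu$. As the
grid is refined, the information between one mean and its observation has lower
limit at least $\ln\{L^\nu(2\pi e)^{-\nu/2}\}$. Forgetting the order of the means
loses at most $\ln k!$. Thus
$e^{c_k(\cG_L)}\ge\{L^\nu(2\pi e)^{-\nu/2}\}^k/k!$ and
$\psi(\mu)\ge(2\pi e)^{-\nu/2}e^{-\mu}$. Integration gives the stated lower bound
on $J$.

\paragraph{Step 2: Poisson clusters and tiles.}
A \emph{Poisson cluster} is a sample from some $f(x|b)$ whose size has a Poisson
distribution. Fix a scale $s>0$. For $u=(u_0,b)\in R\times B$, put
$\lambda(u)=e^{u_0+A(b)}$. Let $P_{s,u}$ be the distribution of the cluster with
density $f(x|b)$ and expected size $s\lambda(u)$. These definitions extend to a
neighborhood of $B$. Let $Z$ be the sum of $(1,T(x))$ over the cluster. Then
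\begin{align*}
\frac{dP_{s,v}}{dP_{s,u}}=\exp\{(v-u)^\top Z-s\lambda(v)+s\lambda(u)\}.
\end{align*}
The mean of $Z$ is $s\nabla\lambda(u)$, and its covariance is $sG(u)$, where
$G=\nabla^2\lambda$. A direct calculation gives
$\det G(u)=\lambda(u)^\nu\det\nabla^2A(b)$. For a configuration of Poisson clusters,
let $N$ be the total number of data points in $\tom$. Then
$E[N]/s=E\sum_{u\in\omega}\lambda(u)$.

Fix $0<\delta<1$ and $L$. Let
$U_\delta=\{u\in R\times B:\delta\le\lambda(u)\le1/\delta\}$. This set is compact,
and its boundary has measure zero. Cut $R^\nu$ into cubes of side $s^{-1/4}$. In
each cube that meets $U_\delta$, select a point $v\in U_\delta$, and cover the cube
by lattice translates of $(sG(v))^{-1/2}[0,L)^\nu$. The translates that meet the
cube are its \emph{tiles}, and we write $\mu_\cT=\lambda(v)$ for each such tile
$\cT$. A tile is \emph{inner} if it lies in its cube and the cube lies in
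$U_\delta$. Riemann summation and the formula for $\det G$ give, for every
continuous $\Phi$,
\begin{align}
\sum_\cT\Phi(\mu_\cT)=s^{\nu/2}\bigg\{\frac{V}{L^\nu}
\int_\delta^{1/\delta}\Phi(\mu)\mu^{\nu/2-1}d\mu+o(1)\bigg\}\label{eq:riemann}
\end{align}
as $s\to\infty$. The sum may be over all tiles or over the inner ones.

We identify a tile with its family of distributions. Its points are
$v_s+(sG(v))^{-1/2}z$ for $z\in[0,L)^\nu$, where $v_s$ is a corner. We claim that,
uniformly over the tiles, the following hold.
\begin{enumerate}
\item[(a)] For each $k$, the information $I(\omega;\tom)$ converges to its value for
unit Gaussians with means $z$. The convergence is uniform over distributions of
$k$-point configurations in any bounded set of $z$.
\item[(b)] $\Psi(\cT,\mu_\cT+o(1))\le\Psi(\cG_L,\mu_\cT)+o(1)$.
\end{enumerate}
It suffices to consider an arbitrary sequence of tiles with $s\to\infty$. Put
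$\xi_s=(sG(v))^{-1/2}\{Z-s\nabla\lambda(v_s)\}$. By Taylor's theorem, its cumulant
generating function $\kappa_s(z)$ under $P_{s,v_s}$ converges to $|z|^2/2$, locally
uniformly on $R^\nu$. Thus $\xi_s$ converges in distribution to a standard
Gaussian vector, and each exponential moment is eventually bounded. The density
of $\tom$ with respect to $P_{s,v_s}^{\otimes k}$ is
\begin{align*}
\ell_{s,\omega}=\frac1{k!}\sum_\sigma\prod_{j=1}^k
\exp\{z_{\sigma(j)}^\top\xi_s^{(j)}-\kappa_s(z_{\sigma(j)})\},
\end{align*}
where $\sigma$ ranges over permutations and the $\xi_s^{(j)}$ are independent
copies. By Skorokhod's representation, we may assume that these copies converge
almost surely. Then $\ell_{s,\omega}$ converges almost surely to its Gaussian
counterpart, uniformly in $\omega$, and $\sup_\omega\ell_{s,\omega}$ is bounded in
$L^2$. The information under a distribution $\varphi$ of $\omega$ is
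\begin{align*}
E\Big[\sum_\omega\varphi(\omega)\ell_{s,\omega}\ln\ell_{s,\omega}
-\bar\ell_s\ln\bar\ell_s\Big],\qquad
\bar\ell_s=\sum_\omega\varphi(\omega)\ell_{s,\omega}.
\end{align*}
Uniform integrability proves (a). Lemma~\ref{lem:local}, applied to
$L\sqrt\nu\,\xi_s$, gives $c_k(\cT)\le C_Lk^{1/3}$ for all $k$ and all large $s$.
Claim (b) follows from (a) by dominated convergence.

\paragraph{Step 3: Upper bound for Poisson clusters.}
Consider random configurations in which every cluster has expected size at least
one. We show that, uniformly over them,
\begin{align}
I(\omega;\tom)\le\frac{E[N]}{s}+(VJ+o(1))s^{\nu/2}
\qquad\text{as }s\to\infty.\label{eq:up}
\end{align}
Note that $s$ only fixes the coordinates, so the same configuration may be
examined at any scale.

For $j\ge1$, the shell $j^2\le s\lambda(u)<(j+1)^2$ can be cut into at most $Cj^d$
cells of diameter $\epsilon_0/j$, where $\epsilon_0$ is a small constant. Choose a
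point in a cell, and put $\xi=(\epsilon_0/j)(Z-EZ)$ at that point. Taylor's theorem
gives $\ln Ee^{\eta^\top\xi}\le C$ for $\eta\in\{-5,5\}^\nu$, so $Ee^{5|\xi|}\le C$.
Apply Lemma~\ref{lem:local} with $\mu=j^2/s$. By Eqs.~\ref{eq:gibbs} and
\ref{eq:sub}, the shell contributes at most $C\sqrt s\,j^{d-1}e^{-j^2/(2s)}$ to
$I(\omega;\tom)-E[N]/s$. The shells that meet $\{\lambda<\delta\}$ or
$\{\lambda>1/\delta\}$ thus contribute at most $C\sqrt\delta\,s^{\nu/2}$ in total.

For the points in $U_\delta$, use the tiles, with $\mu=\inf_\cT\lambda$ in
Eq.~\ref{eq:gibbs}. By (b) and Eq.~\ref{eq:riemann}, they contribute at most
\begin{align*}
s^{\nu/2}\bigg\{V\int_\delta^{1/\delta}\frac{\Psi(\cG_L,\mu)}{L^\nu}
\mu^{\nu/2-1}d\mu+o(1)\bigg\}.
\end{align*}
Letting $L\to\infty$ along the powers of two, and then $\delta\to0$, proves
Eq.~\ref{eq:up}.

The expression $t/s+VJs^{\nu/2}$ is minimized over $s$ when
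\begin{align}
t=\frac{\nu VJ}{2}s^{\nu/2+1}.\label{eq:scale}
\end{align}
Its minimum is
\begin{align*}
S^*(t)=\frac{\nu+2}{\nu}\Big(\frac{\nu VJ}{2}\Big)^{2/(\nu+2)}t^{\nu/(\nu+2)}.
\end{align*}
The theorem asserts that $m\DB(m,n)=(1+o(1))S^*(m)$.

\paragraph{Step 4: Upper bound for a fixed sample size.}
Take any prior on $W$. Let $t=m+m^{2/3}$, and draw an independent Poisson sample
size $N$ with mean $t$. Then
\begin{align*}
\Pr(N\ge m)\,I(w;\Pi^m,X^m)\le I(w;\Pi^N,X^N),
\end{align*}
and $\Pr(N\ge m)\to1$. Given $w$, the components generate independent Poisson
clusters of expected sizes $ta_k$. Those with $ta_k\ge1$ contribute at most
$(1+o(1))S^*(t)$, by Eq.~\ref{eq:up}.

Among the other components, let $\omega_j$ be the multiset of densities whose
clusters have exactly $j\ge1$ points. Then $E|\omega_j|\le t/j!$. Cut $\cF^j$ into
at most $Cj^{d/2}$ cells of diameter $\epsilon_0/\sqrt j$ in $b$.
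Lemma~\ref{lem:local} applies to each cell, with $\xi$ the centered version of
$(\epsilon_0/\sqrt j)\sum_{i\le j}T(x_i)$. Use Eqs.~\ref{eq:gibbs} and \ref{eq:sub}
with $\mu_j=2^jt^{-2/3}$. These components contribute at most
\begin{align*}
\sum_{j\ge1}\Big(\frac{\mu_jt}{j!}+Cj^{d/2}\mu_j^{-1/2}\Big)=O(t^{1/3}).
\end{align*}
Since $\nu/(\nu+2)\ge1/2$, this is negligible. We have proved
\begin{align}
m\DB(m,n)\le S(m)\le(1+o(1))S^*(m).\label{eq:Sup}
\end{align}

\paragraph{Step 5: A nearly least favorable configuration.}
Let $\tom^\circ$ be $\tom$ with its empty clusters deleted. Let $M_\omega$ be the
measure on $B$ that receives mass $\lambda(u)$ at $b$ from each
$u=(u_0,b)\in\omega$. We construct finitely supported random configurations, with
all expected sizes at least one, such that
\begin{align}
&I(\omega;\tom^\circ)\ge\frac{E[N]}{s}+(VJ-o(1))s^{\nu/2},\label{eq:low}\\
&\mathrm{Var}\sum_{u\in\omega}\lambda(u)=o(s^\nu),\qquad
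H(M_\omega)=o(s^{\nu/2}).\label{eq:side}
\end{align}

Fix $\delta,\epsilon\in(0,1)$, a large margin $R$, and a power of two $L$. By
Eq.~\ref{eq:gibbs} and compactness, there is a finite list of finitely supported
random configurations in $\cG_L$ with the following property. For every
$\mu\in[\delta,1/\delta]$, one of them satisfies
\begin{align*}
I(\omega;\tom)-(\mu+\epsilon)E|\omega|\ge\Psi(\cG_L,\mu+\epsilon)-\epsilon.
\end{align*}
Use the inner tiles of side $L+2R$. Independently in each tile, place the
configuration for $\mu=\mu_\cT$ in the central part of side $L$. Round each point so
that its coordinates $(\lambda,b)$ are multiples of $\zeta=s^{-1/2}/\ln s$. This
moves $z$ by $o(1)$, and the Gaussian information is continuous in the means.
Call the result $\omega_\cT$, and let $\omega$ be the union. By (a) and
Eq.~\ref{eq:riemann},
\begin{align}
&\sum_\cT I(\omega_\cT;\tom_\cT)-\frac{E[N]}{s}-\epsilon E|\omega|\nonumber\\
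&\qquad\ge s^{\nu/2}\bigg\{V\int_\delta^{1/\delta}
\frac{L^\nu\psi(\mu+\epsilon)-\epsilon}{(L+2R)^\nu}\mu^{\nu/2-1}d\mu-o(1)\bigg\}.
\label{eq:tiles}
\end{align}

By independence, the sum on the left is the information available when the tile
of each cluster is known. We bound the loss from not knowing it. In this
paragraph, constants may depend on $\delta$ but not on $L$ or $R$. The vector
$Z/\sqrt s$ has mean $\sqrt s\nabla\lambda(u)$, and its distance $\Delta$ from the
mean satisfies $E\Delta\le C$. The function $\lambda$ is strongly convex on the
convex hull of $U_\delta$. Hence possible means from different tiles are at least
$cR$ apart. Rank the tiles by the distance from $Z/\sqrt s$ to their nearest
possible mean, and let $r$ be the rank of the true tile. Each of the first $r$
tiles has a possible mean within $\Delta$ of $Z/\sqrt s$. Comparing volumes gives
\begin{align*}
r\le\Big(1+\frac{2\Delta}{cR}\Big)^\nu,\qquad\text{so}\qquad E\ln r\le\frac CR.
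\end{align*}
Encode $r$ with probabilities proportional to $r^{-\sqrt R}$. The expected code
length is at most $C/\sqrt R+\ln\sum_{j\ge1}j^{-\sqrt R}$, which is below $\epsilon$
for a suitable $R=R(\delta,\epsilon)$. The conditional entropy of the tiles of all
clusters, given $\tom$, is then at most $\epsilon E|\omega|$. Therefore
\begin{align*}
I(\omega;\tom)\ge\sum_\cT I(\omega_\cT;\tom_\cT)-\epsilon E|\omega|.
\end{align*}

Each tile holds a bounded number of points, so $|\omega|=O(s^{\nu/2})$. Deleting the
empty clusters thus loses only $O(\ln s)$ of information. By independence, the
variance in Eq.~\ref{eq:side} is $O(s^{\nu/2})$. The measure $M_\omega$ is supported
on a fixed set of $O(\zeta^{-d})$ sites. Each of its masses is a multiple of $\zeta$
of size $O(s^{\nu/2})$. Hence
\begin{align*}
H(M_\omega)=O(\zeta^{-d}\ln s)=O(s^{d/2}\ln^{d+1}s)=o(s^{\nu/2}).
\end{align*}
Finally, the integral in Eq.~\ref{eq:tiles} tends to $J$ as first $L\to\infty$ and
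then $\epsilon,\delta\to0$, because $\psi$ is monotone. Letting these parameters
vary slowly enough with $s$ gives Eqs.~\ref{eq:low} and \ref{eq:side}.

\paragraph{Step 6: Lower bound for a fixed sample size.}
Fix $0<\eta<1$, put $t=(1-\eta)m$, and define $s$ by Eq.~\ref{eq:scale}. Take the
configuration of Step~5. Compare Eq.~\ref{eq:low} with Eq.~\ref{eq:up} at the scale
$\beta s$, for a fixed $\beta>0$. This gives
\begin{align*}
\frac\nu2\,\frac{E[N]}{t}\Big(1-\frac1\beta\Big)\le\beta^{\nu/2}-1+o(1).
\end{align*}
Letting $\beta$ approach one from each side shows that $E[N]/t\to1$. Thus
$I(\omega;\tom^\circ)\ge(1-o(1))S^*(t)$. By Eq.~\ref{eq:side},
$\mathrm{Var}\,N=E[N]+o(s^{\nu+2})=o(t^2)$, so $\Pr(N>m)\to0$. Also, $H(N)=O(\ln m)$
and $H(M_\omega)=o(S^*(t))$. It follows that
\begin{align}
I(\omega;\tom^\circ|N,M_\omega)\ge(1-o(1))S^*(t).\label{eq:cond}
\end{align}

Condition on $M_\omega$ and on $N=k\ge1$. Normalizing the weights $\lambda(u)$ turns
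$\omega$ into a parameter $w\in W$ with a finitely supported prior. The conditional
information is $I(w;\Pi^k,X^k)$ for this prior. The density $p(x|w)$ is determined
by $M_\omega$, so $I(w;X^n)=0$ for every $n$. If $k\le m$, then Eq.~\ref{eq:sand} and
Lemma~\ref{lem:minimax} bound the conditional information by $m\DB(m,n)$. If $k>m$,
it is at most $Ck^{\nu/(\nu+2)}$ by Eq.~\ref{eq:Sup}. By H\"older's inequality, the
latter case contributes at most
\begin{align*}
C(E[N])^{\nu/(\nu+2)}\Pr(N>m)^{2/(\nu+2)}=o(S^*(t)).
\end{align*}
Eq.~\ref{eq:cond} now gives $m\DB(m,n)\ge(1-o(1))S^*((1-\eta)m)$, uniformly in $n$.
Letting $\eta\to0$ completes the proof.

\section{Discussion}
\label{sec:dis}
We now consider why joint estimation succeeds, which priors benefit from it, and
what the theorems leave open.

\subsection{Origin of the Two Rates}
\citet{Yamazaki15} explained the benefit of the Bayes method by the chain rule: a
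joint estimate treats each label in the light of the preceding ones. In a regular
model, the positions already determine the parameter, and the labels improve only
a constant. In our setting, the labels carry information that the positions
cannot supply. The prior in Step~6 above is an extreme case, since all of its
parameters give the same distribution of $x$.

The following count is heuristic, but it connects the two theorems. Suppose that
the clusters have size about $t$. Learning one of them costs $F(t)$ for its density
and about $\frac12\ln t$ for its weight. There are $m/t$ clusters, and their order
need not be learned, which saves about $\ln(m/t)$ for each. The cost per label is
\begin{align*}
\frac1t\Big\{F(t)+\frac32\ln t-\ln m\Big\},
\end{align*}
and the least favorable mixture maximizes it over $t$. For a nonparametric class,
$\ln t$ is negligible, and we recover Theorem~\ref{th:np}. For a parametric class,
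$F(t)=\frac d2\ln t+\ln V+O(1)$ \citep{ClarkeBarron}, and the maximum occurs at $t$
of order $(m/V)^{2/(d+3)}$. The quantity in braces is then bounded, so the overlap
between neighboring clusters affects the leading term. The constant $J_d$ accounts
for this overlap.

\subsection{Choice of the Prior}
Not every prior on mixtures of unbounded size has a vanishing worst-case error.
The next lemma gives a negative and a positive example. Its proof is in the
Appendix.

\begin{lemma}
\label{lem:priors}
Assume (A2), and let $m=n$.
\begin{enumerate}
\item[(i)] Let $\varphi$ be a Pitman-Yor prior whose base measure has a density
bounded away from zero on $B$. Its discount $\sigma\in[0,1)$ and concentration
$\alpha>-\sigma$ may have any fixed hyperprior. Then
\begin{align*}
\liminf_{n\to\infty}\ \sup_{w^*\in W}D(n,n;p_\varphi,w^*)>0.
\end{align*}
\item[(ii)] Define $\varphi$ as follows. Draw $K$ with probability $1/\{K(K+1)\}$.
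Draw a distribution on $(0,1)\times B$ from the Dirichlet process with
concentration one and uniform base measure. Draw $(\lambda_k,b_k)$, $k\le K$,
independently from it, and set $a_k=\lambda_k/\sum_j\lambda_j$. If $n\ge3$ and $w^*$
has $K^*\le n$ components, then
\begin{align*}
D(n,n;p_\varphi,w^*)\le C\min\bigg\{\frac{K^*\ln n}{n},\
\Big(\frac{\ln^2n}{n}\Big)^{2/(d+3)}\bigg\}.
\end{align*}
\end{enumerate}
\end{lemma}
Part (i) includes Dirichlet process mixtures. These priors fail because they
restrict the distribution of the cluster sizes. The prior in (ii) learns the joint
distribution of the weights and the component parameters. It does not depend on
$n$. For $K^*\le n$, it comes within a logarithmic factor of the rate in
Theorem~\ref{th:par}, and it adapts when there are few components.

\subsection{Scope of the Results}
The error compares an estimate with the conditional distribution that would be
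used if $w^*$ were known. A small error does not mean that the partition is
recovered, since that distribution may itself be diffuse.

The lower bounds for the Bayes error allow coinciding components. This is not
essential if $\cF$ has no isolated points. For fixed $m$ and $n$, the information
under a finitely supported prior is continuous in the components, so they can be
made distinct with an arbitrarily small loss.

Several questions remain. We have no closed form for $J_d$. The priors that attain
the exact coefficients come from Lemma~\ref{lem:minimax} and are not explicit. We
have not determined the leading term for classes between the parametric and the
power-entropy cases, or for $n$ much larger than $m$ in Theorem~\ref{th:np}.

\section{Conclusion}
We determined the minimax accuracy of clustering when nothing is assumed about the
number, the weights or the separation of the components. For a single binary
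latent variable, the Bayes method gains nothing over plug-in estimation. For many
labels, the worst-case error of every plug-in method diverges, while the optimal
Bayes error vanishes. Its leading term is given by the free energy of one
component for nonparametric classes, and by the dimension and the Jeffreys volume
for exponential families.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:priors}}
For any Bayes estimator,
\begin{align}
nD=\KL\big(q(\Pi^n,X^n)\|p(\Pi^n,X^n)\big)-\KL\big(q(X^n)\|p(X^n)\big),
\label{eq:diff}
\end{align}
where $p$ denotes the prior mixture. The sampling formulas used below are in
\citet{Pitman}.

(i) Let $w^*$ have $n$ components of equal weight, all with the same $b^*$. The
one-block partition has prior probability
$E\prod_{j<n}\{(j-\sigma)/(j+\alpha)\}$, which is bounded below by a power of $1/n$.
Restricting to this partition and to $|b-b^*|\le n^{-1/2}$ shows that the second
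term in Eq.~\ref{eq:diff} is $O(\ln n)$. The first term is at least
$\KL(q(\Pi^n)\|p(\Pi^n))$.

Let $k_j$ be the number of blocks of size $j$. Under $w^*$, the ratio $k_j/n$
converges in probability to $e^{-1}/j!$. Given $(\sigma,\alpha)$, the prior
probability of $(k_j)_j$ is a function of $n$ and $\sum_jk_j$, multiplied by
\begin{align*}
\prod_j\frac{\beta_j^{k_j}}{k_j!},\qquad
\beta_j=\frac1{j!}\prod_{i=1}^{j-1}(i-\sigma).
\end{align*}
Replace two blocks of size two by one of size one and one of size three. This
preserves $n$ and $\sum_jk_j$, and it multiplies the probability by
\begin{align*}
\frac{2(2-\sigma)}{3(1-\sigma)}\cdot\frac{k_2(k_2-1)}{(k_1+1)(k_3+1)}.
\end{align*}
The first factor is at least $4/3$, and the second tends to $3/2$ at the limiting
proportions. Let $\mathcal E$ be the event that $k_1/n$, $k_2/n$ and $k_3/n$ are within
$\eta$ of their limits. For a small fixed $\eta$ and large $n$, the replacement can
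be repeated $\lfloor\eta n\rfloor$ times from any point of $\mathcal E$, with a factor
of at least $3/2$ each time. The resulting map of sequences $(k_j)_j$ is injective.
Hence $p(\mathcal E)\le(2/3)^{\lfloor\eta n\rfloor}$ for every $(\sigma,\alpha)$, and
so also under the hyperprior. Since $q(\mathcal E)\to1$, we get
$\KL(q(\Pi^n)\|p(\Pi^n))\ge cn$ for large $n$.

(ii) Let $n^{-1/2}\le\epsilon\le1$ and $\tilde a_k=\max\{a_k^*,n^{-2}\}$. Round
$\tilde a_k$ up to a number $\bar a_k$ of the form $e^{-j\epsilon}$, $j\ge0$. Round
$b_k^*$ to a point $\bar b_k$ of an $\epsilon$-net of $B$. The number $l$ of distinct
pairs $(\bar a_k,\bar b_k)$ satisfies
\begin{align*}
l\le\min\{K^*,C\epsilon^{-(d+1)}\ln n\}.
\end{align*}
Consider the following event under the prior. First, $K=K^*$. Second, the ties
among the $(\lambda_k,b_k)$ have the same multiplicities as the ties among the rounded
pairs. By Ewens' formula, this has conditional probability at least
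$n^{-l}/l!\ge n^{-2l}$. Third, after matching groups of equal size, each distinct
value lies in its set
$[e^{-\epsilon}\bar a_k,\bar a_k]\times\{b\in B:|b-\bar b_k|\le\epsilon\}$. Each such
set has base measure at least $cn^{-2}\epsilon^{d+1}$. The whole event thus has
probability at least $e^{-Cl\ln n}$.

On this event, after renaming the labels, $|\ln(\lambda_k/\tilde a_k)|\le\epsilon$ and
$|b_k-b_k^*|\le2\epsilon$. Therefore
\begin{align*}
\KL\big(q(x,y)\|p(x,y|w)\big)
\le\sum_k\Big(a_k^*\ln\frac{a_k^*}{\lambda_k}-a_k^*+\lambda_k\Big)+C\epsilon^2
\le C'\epsilon^2.
\end{align*}
Indeed, a summand is at most $a_k^*\epsilon^2$ if $a_k^*\ge n^{-2}$, and at most
$en^{-2}$ otherwise. Renaming does not change the distribution of $(\Pi^n,X^n)$.
Restrict the prior to the event and apply Jensen's inequality, as in
\citet{Barron}. Eq.~\ref{eq:diff} gives $nD\le Cl\ln n+Cn\epsilon^2$. The choices
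$\epsilon=n^{-1/2}$ and $\epsilon=(\ln^2n/n)^{1/(d+3)}$ give the two bounds.

\end{document}
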